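# The Algebraic Cost of Robust Strictly Positive Real Synthesis for Polynomial Segments

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the segment joining two monic polynomials $a,b$ of order $n$ is Hurwitz stable, some polynomial $c$ makes $c/a$ and $c/b$ strictly positive real. We determine, up to constants, how explicit $c$ can be. Let $n\ge3$ and $k=\lfloor (n-1)/2\rfloor$. Every finite synthesis algorithm built from arithmetic, real radicals and comparisons uses at least $k$ radicals and comparisons in total on some input. Every semialgebraic synthesis rule has algebraic degree at least $(3/2)^k$. Both bounds persist when $c$ is replaced by a rational filter of any bounded order. In the other direction, one matrix square root gives $c$ in closed form, with algebraic degree at most $2^n$. If arithmetic is not counted, $2n+3$ comparisons also suffice, with no radicals.

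**Keywords:** Strict Positive Realness, Robust Synthesis, Polynomial Segment, Algebraic Degree, Lower Bound

## 1 Introduction

Strict positive realness (SPR) is the frequency condition behind passivity, absolute stability and the convergence of adaptive schemes. When a denominator is uncertain, one filter must serve the whole family [1, 2]. For two monic polynomials $a,b$ of order $n$, the theorem of Yu and Wang [3, 4] settles existence: a polynomial $c$ with $c/a$ and $c/b$ SPR exists exactly when the segment from $a$ to $b$ is stable. A new, formally verified proof appeared in [5]. The analogous statement for interval polynomials fails in high order [6].

Less is known about the cost of obtaining $c$. In [3] it is taken from an intersection of two regions, in [5] from a separating hyperplane, and in [7] from a linear matrix inequality. An algebraic design for two polynomials is given in [8]. For ellipsoidal families, [9] gives a closed form based on polynomial factorization. We know of no lower bound on the algebraic work that a design method must do. Since the stability of a segment can be decided by rational operations, it is natural to ask:

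*Is there a rational formula for $c$ in the coefficients of $a$ and $b$? If not, how many roots or case distinctions are needed, and does a filter of higher order need fewer?*

This paper shows that a rational formula exists only for $n\le2$. For general $n$, the least worst-case number of real radicals and comparisons is $\Theta(n)$, and the least algebraic degree is $2^{\Theta(n)}$. The upper bounds use numerators of order $n$, while the lower bounds hold for filters of any order bounded in terms of $n$. The results concern exact finite procedures. They do not restrict iterations whose length grows as the segment approaches instability.

The lower bounds use the idea of fans of orderings, from Bröcker's theory of basic semialgebraic sets [10]. The closest result in spirit that we know is Delzell's theorem that sum-of-squares representations require case distinctions [11]. Counting comparisons while leaving arithmetic free follows Smale [12]. The upper bounds combine Białas's eigenvalue test [13] with an exact version of the phase averaging in [2]. They do not assume the theorem of [3].

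## 2 Main Results

Let $S_n\subset\mathbb R^{2n}$ be the set of pairs $(a,b)$ of monic real polynomials of order $n$ such that $(1-\lambda)a+\lambda b$ is Hurwitz for all $\lambda\in[0,1]$. This set is open and semialgebraic.

**Definition 1.** A real rational function $f$ is *positive real* if $\operatorname{Re}f(s)\ge0$ wherever $f$ is defined in $\operatorname{Re}s>0$. It is *SPR* if its numerator and denominator have equal order, its denominator is Hurwitz, and $\operatorname{Re}f(i\omega)>0$ for all real $\omega$.

A *filter* for $(a,b)$ is a nonzero real rational function $F$ such that $F/a$ and $F/b$ are positive real. A *common numerator* is a polynomial $c$ such that $c/a$ and $c/b$ are SPR.

Every common numerator is a filter. A nonzero positive real function has no zeros or poles in $\operatorname{Re}s>0$, and its real part is nonnegative on the imaginary axis away from its poles.

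**Definition 2.** An *algorithm* is a finite computation tree whose inputs are the coefficients of $a,b$. It may use real constants, the four arithmetic operations, radicals and comparisons. A *radical* is a real root $x^{1/m}$ of any order $m$, taken nonnegative when $m$ is even. A *comparison* branches according to whether a computed number is negative, zero or positive.

**Definition 3.** A *rule* is a semialgebraic map $\Phi$ that assigns to each $(a,b)\in S_n$ the coefficients of a numerator and a denominator of a filter. Their orders are subject to an arbitrary fixed bound. The complex Zariski closure of the graph of $\Phi$ has dimension $2n$. The number of its points over a generic point of $\mathbb C^{2n}$ is the *algebraic degree* $\deg\Phi$.

For example, a rational formula has degree one. A rule assembled from $m$ different rational formulas on open pieces has degree $m$.

Let $\mathcal P$ be the space of real polynomials of order at most $n$, and $\mathcal E$ the space of even real polynomials of order at most $2n$. Both have dimension $n+1$, and we use their monomial bases. Write $f^*(s)=f(-s)$. For $x\in\mathcal P$ define
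$$H_x:\mathcal P\to\mathcal E,\qquad H_xc=\tfrac12(cx^*+c^*x).$$
Then $H_xc=H_cx$ and $(H_xc)(i\omega)=\operatorname{Re}\big[c(i\omega)\overline{x(i\omega)}\big]$.

**Property 1** (cf. [13]). If $(a,b)\in S_n$, then $H_a$ is invertible and $M=H_bH_a^{-1}$ has no eigenvalue in $(-\infty,0]$.

Indeed, $a$ and $a^*$ are coprime, so $H_ac=0$ forces $c$ to be a constant multiple of $a$, and then $c=0$. In the same way, $M+\lambda I=H_{b+\lambda a}H_a^{-1}$ is invertible for $\lambda\ge0$. Consequently the principal square root $M^{1/2}$ exists and is a real polynomial in $M$ [14].

The main results are the following two theorems.

**Theorem 1.** *Let $n\ge3$ and $k=\lfloor (n-1)/2\rfloor$.*

*(i) Every algorithm that outputs a filter for each $(a,b)\in S_n$ uses at least $k$ radicals and comparisons in total on some input in $S_n$.*

*(ii) Every rule has algebraic degree at least $(3/2)^k$.*

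*Both statements remain true if the inputs in a proper algebraic subset are ignored.*

**Theorem 2.** *Let $n\ge1$.*

*(i) Let $(a,b)\in S_n$ with $a\ne b$. The solutions $(P,Q)\in\mathcal P^2$ of the linear equation $H_Q=M^{1/2}H_P$ form a space of dimension two. For any basis $(P_1,Q_1),(P_2,Q_2)$ of this space,*
$$c=H_a^{-1}\big(P_1P_1^*+P_2P_2^*\big)$$
*is a common numerator. Taking an orthonormal basis, and $c=a$ when $a=b$, gives a rule of algebraic degree at most $2^n$.*

*(ii) There is an algorithm that outputs a common numerator for each $(a,b)\in S_n$, using no radicals and at most $2n+3$ comparisons.*

For $n=1$ one may take $c=a$. For $n=2$, with $a=s^2+a_1s+a_2$ and $b=s^2+b_1s+b_2$, one may take
$$c=s^2+\Big(\frac{1+a_2}{a_1}+\frac{1+b_2}{b_1}\Big)s+1,$$
since $(H_ac)(i\omega)$ and $(H_bc)(i\omega)$ then have positive coefficients in $\omega^2$. By Theorem 1, no other order has a rational formula.

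To prove Theorem 1 we construct $3^k$ stable segments that differ only in the signs of certain infinitesimals. We then show that one algebraic branch of a rule can serve at most $2^k$ of them.

Let $\mathbb K$ be the field of formal series $f=\sum_{\gamma\in\mathbb R}f_\gamma\tau^\gamma$ with real coefficients and well-ordered support. Let $\nu(f)$ be the least exponent in $f$, with $\nu(0)=\infty$. The sign of $f$ is that of its leading coefficient, so $\tau$ is a positive infinitesimal. We write $f=O(g)$ if $\nu(f)\ge\nu(g)$, $f=o(g)$ if $\nu(f)>\nu(g)$, and $f\sim g$ if $f-g=o(g)$.

The field $\mathbb K$ is real closed [15]. By the Tarski–Seidenberg principle [16], first-order statements true over $\mathbb R$ are true over $\mathbb K$. This covers the facts about Hurwitz polynomials and positive real functions used below. It also covers the correctness and cost of a given algorithm, and the correctness of a given rule.

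For a subgroup $\Gamma\subset\mathbb R$, let $\mathbb K_\Gamma$ be the subfield of series supported in $\Gamma$. A *character* is a homomorphism $\chi$ from $\Gamma$ to the unit circle. It defines an automorphism
$$f\mapsto f^\chi=\sum\chi(\gamma)f_\gamma\tau^\gamma$$
of $\mathbb K_\Gamma[i]$, called a *twist*, which fixes $\mathbb C$ and preserves $\nu$. Polynomials and rational functions are twisted coefficientwise.

Choose $\alpha_j\in(1,1.1)$ and $\beta_j\in(2.5,2.6)$, $1\le j\le k$, linearly independent over $\mathbb Q$. A *pattern* $\sigma$ is a choice of the $2k$ signs in
$$r_j=\pm\tau^{\alpha_j},\qquad \varepsilon_j=\pm\tau^{\beta_j}.$$
It is *admissible* if, for each $j$, the sign pair of $(r_j,\varepsilon_j)$ is one of
$$(-,-),\qquad(+,-),\qquad(+,+).$$
Put $h=n-2k\in\{1,2\}$, $\kappa_j=h/(1+j^2)^h$ and $\eta_j=\kappa_j(r_j^2-\varepsilon_j)>0$. Define monic polynomials of order $n$ by
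$$a^0=(s+1)^h\prod_{j=1}^k(s^2+\eta_js+j^2),\qquad
\frac{b^0}{a^0}=1+\frac1{(s+1)^h}+\sum_{j=1}^k\frac{1+2\kappa_jr_js}{s^2+\eta_js+j^2}.\tag{1}$$
Let $z_\sigma=(a,b)$ be obtained by adding $\tau^{\mu_1},\dots,\tau^{\mu_{2n}}$ to the $2n$ nonleading coefficients of $(a^0,b^0)$. Write $b(i\omega)/a(i\omega)=X(\omega)+iY(\omega)$.

**Lemma 1.** *If the $\mu_l$ are large enough, then $z_\sigma\in S_n(\mathbb K)$ for every admissible $\sigma$. Moreover, if $\omega\in\mathbb K$ is positive and $\xi:=j^2-\omega^2\sim r_j$, then*
$$X(\omega)\sim\frac1{r_j},\qquad
Y(\omega)=-\frac{j\kappa_j+o(1)}{r_j^2}\Big[(\xi-r_j)^2-\varepsilon_j+O(\tau^3)\Big].\tag{2}$$

**Proof.** First consider $(a^0,b^0)$, and let $T=b^0(i\omega)/a^0(i\omega)$. The polynomial $a^0$ is Hurwitz. The segment is therefore stable if it has no imaginary zeros, that is, if $T\notin(-\infty,0]$ for all $\omega\ge0$ in $\mathbb K$.

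If $\omega$ is infinitesimal or infinitely large, $T$ is infinitely close to a positive real number. For other $\omega$, note that
$$\operatorname{Im}(1+i\omega)^{-h}=-\frac{h\omega}{(1+\omega^2)^h}.$$
Unless $\omega$ is infinitely close to one of $1,\dots,k$, the other terms in (1) have infinitesimal imaginary parts, so $\operatorname{Im}T<0$.

Now let $\omega$ be infinitely close to $j$, and put $N=\xi^2+\eta_j^2\omega^2=\xi^2+O(\tau^4)$. The $j$th summand in (1) equals
$$\frac{\xi+2\kappa_jr_j\eta_j\omega^2+i\omega(2\kappa_jr_j\xi-\eta_j)}{N}.$$
The remaining terms have sum $O(1)$, with imaginary part $-\omega\big(\kappa_j+O(|\xi|+\tau)\big)$. Hence $\operatorname{Im}T=-\omega B/N$, where
$$B=\kappa_j\big[(\xi-r_j)^2-\varepsilon_j\big]+O\big((|\xi|+\tau)\xi^2\big)+O(\tau^4).$$

If $\xi\not\sim r_j$, then $\xi$ and $r_j$ are both $O(\xi-r_j)$. Since $\varepsilon_j$ and $\tau^4$ are $o(r_j^2)$, we get $B\sim\kappa_j(\xi-r_j)^2>0$.

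If $\xi\sim r_j$, then $N\sim r_j^2$, and these formulas give (2) for $T$. When $r_j>0$ we have $\operatorname{Re}T>0$. When $\varepsilon_j<0$ we have $B>0$, because $\tau^3=o(\varepsilon_j)$. Admissibility leaves no other case, so $(a^0,b^0)\in S_n(\mathbb K)$.

The set $S_n(\mathbb K)$ is open and there are finitely many patterns, so the perturbation preserves stability for large $\mu_l$. If $\xi\sim r_j$, then $\nu(a^0(i\omega))=\alpha_j<1.1$. For $\mu_l\ge10$ the perturbation therefore changes $T$ by $O(\tau^7)$, which preserves (2). ∎

Fix such $\mu_l$ so that all the $\alpha_j,\beta_j,\mu_l$ are linearly independent over $\mathbb Q$. The corresponding powers of $\tau$ are algebraically independent over $\mathbb C$, and hence so are the $2n$ coordinates of each $z_\sigma$. Thus $z_\sigma$ lies in no proper algebraic subset defined over $\mathbb C$.

**Lemma 2.** *Let $\Gamma$ contain all the $\alpha_j,\beta_j,\mu_l$, let $\sigma$ be a pattern, and let $F\in\mathbb K_\Gamma(s)$. Call a character $\chi:\Gamma\to\{\pm1\}$ good if all $\chi(\mu_l)=1$, the pattern of $z_\sigma^\chi$ is admissible, and $F^\chi$ is a filter for $z_\sigma^\chi$. Then, for each $j$, the good characters produce at most two sign pairs of $(r_j^\chi,\varepsilon_j^\chi)$.*

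**Proof.** Suppose all three pairs occur. After twisting $z_\sigma$ and $F$, we may assume that the trivial character is good and gives $(-,-)$. Let good characters $\chi_2$ and $\chi_3$ give $(+,-)$ and $(+,+)$.

*Step 1: initial forms.* Write $\beta=\beta_j$. Since $\chi_3(\beta)=-1$, we have $\beta/2\notin\Gamma$. A character $\chi$ of $\Gamma$ therefore extends to $\Gamma'=\Gamma+\mathbb Z\beta/2$, with either square root of $\chi(\beta)$ as its value at $\beta/2$.

The binomial series shows that $\omega_0=\sqrt{j^2-r_j}$ lies in $\mathbb K_\Gamma$. Substitute
$$\omega=\omega_0+\frac{\tau^{\beta/2}}{2j}\,y.\tag{3}$$
A nonzero polynomial $f(\omega)$ over $\mathbb K_\Gamma[i]$ becomes $\tau^\gamma(f_0(y)+\cdots)$, where $\gamma\in\Gamma'$, $0\ne f_0\in\mathbb C[y]$, and the omitted terms have infinitesimal coefficients. Put $\operatorname{ord}f=\gamma$ and $\operatorname{in}f=f_0$, with $\operatorname{ord}0=\infty$.

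Under multiplication, orders add and initial forms multiply, so both extend to rational functions. For all but finitely many $y\in\mathbb R$, the value of $f$ at (3) is $\sim\tau^{\operatorname{ord}f}\operatorname{in}f(y)$. In particular, if $f$ is nonnegative at these points, then $\operatorname{in}f$ is nonnegative on $\mathbb R$ away from its poles.

Let $\chi$ be a character of $\Gamma'$ with values $\pm1$ on $\Gamma$. For $f^\chi$, use the centre $\omega_0^\chi=(j^2-r_j^\chi)^{1/2}$ in (3). Twisting the expansion gives
$$\operatorname{in}(f^\chi)(y)=\chi(\operatorname{ord}f)\cdot\operatorname{in}f\big(y/\chi(\beta/2)\big).\tag{4}$$

At the points (3) with $y\in\mathbb R\setminus\{0\}$ we have $\xi-r_j\sim-\tau^{\beta/2}y=o(r_j)$. By (2), $X<0$ there, and
$$\operatorname{ord}X=-\alpha_j<\beta-2\alpha_j=\operatorname{ord}Y,\qquad \operatorname{in}Y=-j\kappa_j(y^2+1).\tag{5}$$
Also by (2), $X^{\chi_2}$ and $X^{\chi_3}$ are positive at the corresponding points for their own centres.

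*Step 2: use of the stability of the filter.* Write $(F/b)(i\omega)=u+iv$ and $p=\operatorname{Re}(F/a)(i\omega)$. These are rational functions of $\omega$ over $\mathbb K_\Gamma$, and
$$p-Xu=-Yv.\tag{6}$$
For every good $\chi$, both $u^\chi$ and $p^\chi$ are nonnegative.

The two terms $p$ and $-Xu$ are nonnegative at the points (3), so their initial forms cannot cancel. Thus
$$\operatorname{ord}(Yv)=\min\{\operatorname{ord}p,\operatorname{ord}(Xu)\}.$$
Since $F\ne0$, this forces $v\ne0$. By (5) it also gives $\operatorname{ord}u>\operatorname{ord}v$, whence $\operatorname{in}(u+iv)=i\operatorname{in}v$.

Write $F/b$ in lowest terms over $\mathbb K_\Gamma$, and let $g$ be its numerator or its denominator. Then $g$ has no zero in $\operatorname{Re}s>0$. So $g(i\omega)$, as a polynomial in $y$, has no zero with $\operatorname{Im}y<0$.

The same holds for its initial form $g_0$. To see this, factor into linear factors over $\mathbb K[i]$. The initial form of $y-y_1$ is constant if $y_1$ is infinitely large, and otherwise is $y$ minus the constant term of $y_1$.

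Now apply (4) with the character that is trivial on $\Gamma$ and equals $-1$ at $\beta/2$. It fixes $g$ and $\omega_0$, so $g_0(-y)=\pm g_0(y)$. All zeros of $g_0$ are therefore real. Hence $\operatorname{in}v$ has neither a zero nor a pole at $y=i$, and by (5),
$$\operatorname{in}(Yv)\text{ has a simple zero at }y=i.\tag{7}$$

*Step 3: the second sign pair.* Suppose that $\operatorname{ord}p=\operatorname{ord}(Xu)=\gamma$, necessarily finite. Extend $\chi_2$ by $\chi_2(\beta/2)=1$. Both $p$ and $p^{\chi_2}$ are nonnegative, so (4) gives $\chi_2(\gamma)=1$. But $Xu\le0$ and $(Xu)^{\chi_2}\ge0$ at the respective points, so (4) also gives $\chi_2(\gamma)=-1$. Hence the two orders differ.

*Step 4: the third sign pair.* Let $f$ be whichever of $p$ and $Xu$ has the smaller order. By (6) and (7), $\operatorname{in}f$ has a simple zero at $y=i$. Extend $\chi_3$ by $\chi_3(\beta/2)=i$. By (4), $\operatorname{in}(f^{\chi_3})$ has a simple zero at $y=-1$. Yet $p^{\chi_3}$ and $(Xu)^{\chi_3}$ are both nonnegative at the points (3) with centre $\omega_0^{\chi_3}$, so this initial form cannot change sign. This is a contradiction. ∎

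**Proof of Theorem 1.** Let $z$ be the point $z_\sigma$ whose sign pairs are all $(-,-)$. Only the points $z_\sigma$ will be used as inputs, so a proper algebraic subset may be ignored throughout.

(i) Suppose an algorithm always uses fewer than $k$ radicals and comparisons. Run it over $\mathbb K$ on $z$, and let $F$ be the output. Let $f_1,\dots,f_q$, with $q<k$, be the nonzero values among the extracted roots and the tested numbers. Let $\Gamma$ be generated by all the $\alpha_j,\beta_j,\mu_l$ and $\nu(f_1),\dots,\nu(f_q)$. Every computed number lies in $\mathbb K_\Gamma$; for a radical this follows from the binomial series.

Let $\mathcal G$ be the group of characters $\Gamma\to\{\pm1\}$ that equal $1$ at every $\mu_l$ and at $\nu(f_1),\dots,\nu(f_q)$. Since $\Gamma$ is free abelian of rank at least $2k+2n$,
$$|\mathcal G|\ge2^{2k-q}>2^k.$$
A member of $\mathcal G$ is determined by its values at the $\alpha_j,\beta_j$. We may thus regard $\mathcal G$ as a subgroup of $(\{\pm1\}^2)^k$.

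A twist by $\chi\in\mathcal G$ respects arithmetic and preserves the signs of $f_1,\dots,f_q$. The run on $z^\chi$ therefore follows the same path and outputs $F^\chi$. So $\chi$ is good whenever the pattern of $z^\chi$ is admissible.

By Lemma 2, for each $j$ one of the pairs $(+,-)$ and $(+,+)$ is produced by no good character. Let $\mathcal H_j\subset\{\pm1\}^2$ be the subgroup of order two whose nontrivial element carries $(-,-)$ to this missing pair. The group $\mathcal H=\prod_j\mathcal H_j$ has order $2^k$, and all its elements give admissible patterns. Since $|\mathcal G||\mathcal H|>4^k$, the two groups share a nontrivial element. It is good and produces a missing pair, a contradiction.

(ii) For each admissible $\sigma$ choose a character $\psi_\sigma$ of $\mathbb R$ that equals $1$ at the $\mu_l$ and changes the signs of the $r_j,\varepsilon_j$ so that $z^{\psi_\sigma}=z_\sigma$. This is possible because the exponents are independent and the circle group is divisible. Twists preserve polynomial equations over $\mathbb C$. Hence the points
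$$\Phi(z_\sigma)^{1/\psi_\sigma}$$
all lie in the fibre over $z$ of the Zariski closure of the graph. As $z$ is generic, this fibre has $\deg\Phi$ points over the algebraically closed field $\mathbb K[i]$.

Let $\mathcal B$ be a set of admissible patterns giving the same point, and fix $\sigma\in\mathcal B$. For $\sigma'\in\mathcal B$, the character $\chi_{\sigma'}=\psi_{\sigma'}/\psi_\sigma$ carries $(z_\sigma,\Phi(z_\sigma))$ to $(z_{\sigma'},\Phi(z_{\sigma'}))$. Both have coordinates in $\mathbb K$. Every exponent occurring in $\Phi(z_\sigma)$ therefore belongs to
$$\Gamma=\{\gamma:\chi_{\sigma'}(\gamma)=\pm1\text{ for all }\sigma'\in\mathcal B\},$$
and so do the $\alpha_j,\beta_j,\mu_l$. The restrictions of the $\chi_{\sigma'}$ to $\Gamma$ are good, so Lemma 2 gives $|\mathcal B|\le2^k$. There are $3^k$ admissible patterns, and hence $\deg\Phi\ge3^k/2^k$. ∎

For Theorem 2 we need two more lemmas. The first turns a square root of $M$, possibly of block form, into a common numerator.

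**Lemma 3.** *Let $(a,b)\in S_n$ with $a\ne b$. Let $R=(R_{lm})$ be a $d\times d$ array of real polynomials in $M$ such that $\sum_lR_{lm}R_{lm'}=\delta_{mm'}M$. Put*
$$\mathcal L=\Big\{(P,Q)\in\mathcal P^d\times\mathcal P^d:\ H_{Q_l}=\sum_mR_{lm}H_{P_m}\text{ for all }l\Big\}.$$
*Then $\dim\mathcal L=2d$, and the sum of the polynomials $H_a^{-1}\sum_lP_lP_l^*$ over any basis of $\mathcal L$ is a common numerator.*

*For an orthonormal basis, this sum is a fixed rational function $\Psi_d(a,R)$ whose denominator does not vanish under these hypotheses. Moreover, $\Psi_d(a,-R)=\Psi_d(a,R)$ identically.*

**Proof.** *Step 1: an identity.* For $(P,Q)\in\mathcal L$ put $p=\sum P_lP_l^*$ and $q=\sum Q_lQ_l^*$. Using $H_xy=H_yx$, we find
$$q=\sum_{l,m}R_{lm}H_{P_m}Q_l=\sum_{l,m}R_{lm}H_{Q_l}P_m=\sum_{l,m,m'}R_{lm}R_{lm'}H_{P_{m'}}P_m=Mp.$$
Thus $c=H_a^{-1}p$ satisfies
$$(H_ac)(i\omega)=\sum_l|P_l(i\omega)|^2,\qquad (H_bc)(i\omega)=\sum_l|Q_l(i\omega)|^2.\tag{8}$$
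In particular, the proper stable function $c/a$ is positive real.

*Step 2: $\dim\mathcal L\le2d$.* The odd polynomial $W=ab^*-a^*b$ is nonzero, since $W=0$ would imply $a\mid b$. Expansion gives $2(qa-pb)=cW$. Fix $s_0>0$ with $W(s_0)\ne0$.

If $P(s_0)=Q(s_0)=0$, then $c(s_0)=0$. Positive realness forces $c=0$, and then (8) gives $P=Q=0$. So evaluation at $s_0$ is injective on $\mathcal L$.

*Step 3: $\dim\mathcal L\ge2d$.* Put $e=(s+s_0)^n$, $E=ee^*$ and $\Delta=W/E$. Let $\mathcal O$ be the ring of real rational functions with no poles on the Riemann sphere other than $\pm s_0$. It is the ring of Laurent polynomials in $(s-s_0)/(s+s_0)$. Since $\Delta$ has poles of order exactly $n$ at both $\pm s_0$, the quotient $\mathcal O/\Delta\mathcal O$ has dimension $2n$. Congruences below are modulo $\Delta\mathcal O$.

Let $x=H_a^{-1}E$ and $\rho_0=(H_bx)/E$. For every $y\in\mathcal P$,
$$4\big(H_by\cdot H_ax-H_ay\cdot H_bx\big)=(yx^*-y^*x)W.$$
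Dividing by $E^2$ shows that $(Mf)/E\equiv\rho_0f/E$ for all $f\in\mathcal E$. Hence $(R_{lm}f)/E\equiv\rho_{lm}f/E$, where $\rho_{lm}$ is a polynomial in $\rho_0$ and so is even.

Taking $f=E$ shows that the matrix $\rho=(\rho_{lm})$ satisfies $\rho^{\mathsf T}\rho\equiv\rho_0I$. Taking $f=M^{-1}E$ shows that $\rho_0$ is invertible modulo $\Delta$. So $\rho$ is invertible at every zero of $\Delta$.

The congruences
$$Q/e\equiv\rho P/e\tag{9}$$
impose $2nd$ linear conditions on $2(n+1)d$ unknowns. Take a solution and any $y\in\mathcal P$. Multiply the $l$th congruence by $y^*/e^*$ and add its image under $s\mapsto-s$. This shows that the even polynomial
$$f=H_{Q_l}y-\sum_mR_{lm}H_{P_m}y$$
satisfies $f/W\in\mathcal O$. Since $W(\pm s_0)\ne0$, the function $f/W$ has no poles at all, so it is constant. It is also odd, so $f=0$.

Thus every solution of (9) lies in $\mathcal L$. With Step 2, this proves that $\mathcal L$ is the solution space of (9) and has dimension $2d$.

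*Step 4: strictness.* Let $\mathbf P,\mathbf Q$ be the $d\times2d$ matrices whose columns are $P/e$ and $Q/e$ for a basis of $\mathcal L$. By (9), $\mathbf Q=\rho\mathbf P+\Delta\mathbf Z$ with $\mathbf Z$ over $\mathcal O$. Hence
$$\frac{\Theta}{e^{2d}}:=\det\begin{pmatrix}\mathbf P\\ \mathbf Q\end{pmatrix}=\Delta^d\det\begin{pmatrix}\mathbf P\\ \mathbf Z\end{pmatrix},
\qquad
\det\begin{pmatrix}\mathbf P\\ \mathbf Z\end{pmatrix}=\frac{\Theta}{W^d}\Big(\frac{e^*}{e}\Big)^d.$$
Here $\Theta$ is a polynomial, and $\Theta(s_0)\ne0$ by Step 2. As $e^*/e$ is a unit of $\mathcal O$, we have $\Theta/W^d\in\mathcal O$. This function has no pole at $\pm s_0$ either, so it is a nonzero constant.

It follows that $\mathbf P$ has rank $d$ on the whole imaginary axis, including $\infty$. So does $\mathbf Q$: where $\Delta\ne0$ the first determinant is nonzero, and where $\Delta=0$ we have $\mathbf Q=\rho\mathbf P$.

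Summing (8) over the basis therefore gives two strictly positive polynomials in $\omega$ of order exactly $2n$. The sum of the polynomials $c$ then has order $n$, and is a common numerator.

*Step 5: rationality.* For an orthonormal basis, the sum of the polynomials $p$ is a linear function of the orthogonal projector $\Pi$ onto $\mathcal L$. Let $A$ be the matrix of the equations defining $\mathcal L$. Let $\pi(t)$ be the polynomial quotient of $\det(tI-A^{\mathsf T}A)$ by $t^{2d}$. Since $\dim\ker A=2d$, we have $\pi(0)\ne0$ and
$$\Pi=\pi(A^{\mathsf T}A)/\pi(0).$$
This defines $\Psi_d$. Replacing $R$ by $-R$ amounts to the change of coordinates $P\mapsto-P$, which leaves $\Psi_d$ unchanged. ∎

**Lemma 4.** *Let $Z$ be a set of real $(n+1)\times(n+1)$ matrices defined by finitely many polynomial equations and strict inequalities. Suppose no $M\in Z$ has an eigenvalue in $(-\infty,0]$. Then there is a single identity*
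$$M=\sum_{l=1}^L\varphi_lA_l^2,\qquad M\in Z,\tag{10}$$
*in which each $\varphi_l$ is a polynomial in the entries of $M$, positive on $Z$. Each $A_l$ is a polynomial in $M$ whose coefficients are rational functions of the entries, with denominators nonzero on $Z$.*

**Proof.** Let $\mathcal S$ be the set of expressions of the form on the right of (10). It is closed under sums and products.

We use the Krivine–Stengle Positivstellensatz [16, Theorem 4.4.2] in the following form. Suppose a polynomial system $f_1>0,\dots,f_m>0$, $\lambda\ge0$, $g_1=\dots=g_u=0$ has no real solution. Then the ideal generated by the $g$'s contains a polynomial $\phi^2+\theta_0+\lambda\theta_1$. Here $\phi$ is a power of $f_1\cdots f_m$, and $\theta_0,\theta_1$ are sums of terms, each a square times a product of $f$'s.

Apply this to the system $M\in Z$, $\lambda\ge0$, $\det(M+\lambda I)=0$. Substitute the matrix $-M$ for $\lambda$, use the Cayley–Hamilton theorem, and divide by $\phi^2$. On $Z$ we obtain
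$$-I=\Sigma_0-M\Sigma_1,\qquad \Sigma_0,\Sigma_1\in\mathcal S.$$
For $t>0$ let $U_t=4tI+(M-tI)^2\Sigma_1\in\mathcal S$. Then
$$MU_t=(M+tI)^2+(M-tI)^2\Sigma_0\in\mathcal S.$$
The adjugate of $U_t$ is a polynomial in $U_t$, with coefficients polynomial in its entries. Multiplying by $U_t(\operatorname{adj}U_t)^2$ therefore gives $(\det U_t)^2M\in\mathcal S$.

Fix $M\in Z$. Then $\det U_t$ is a product, over the eigenvalues $\mu$ of $M$, of factors $4t+(\mu-t)^2c_\mu$ with constants $c_\mu$. Each factor is nonzero at $t=\mu$. So $\det U_t$ is a nonzero polynomial in $t$ of order at most $2n+2$, and
$$N=\sum_{t=1}^{2n+3}(\det U_t)^2>0\quad\text{on }Z.$$
Both $NM$ and $N^{-1}I=\sum_t(\det U_t/N)^2I$ belong to $\mathcal S$. Hence so does $M$. ∎

**Proof of Theorem 2.** (i) Lemma 3 with $d=1$ and $R=M^{1/2}$ gives the formula. For an orthonormal basis it equals $\Psi_1(a,M^{1/2})$, which is semialgebraic in $(a,b)$.

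An invertible complex matrix $M$ of size $n+1$ has at most $2^{n+1}$ square roots in $\mathbb C[M]$, because there are two choices for each distinct eigenvalue. Consider all complex triples $(a,b,\Psi_1(a,R))$ for which $M$ is defined and invertible, $R\in\mathbb C[M]$, $R^2=M$, and $\Psi_1$ is defined. They form a constructible set. It has at most $2^n$ points over each $(a,b)$, since $R$ and $-R$ give the same value.

This set contains the graph of the rule for $a\ne b$, and taking its closure adds only a set of dimension less than $2n$. The algebraic degree is therefore at most $2^n$.

(ii) One comparison, applied to the squared distance from $a$ to $b$, detects the case $a=b$, in which we output $a$. Otherwise compute $M$.

A real matrix $M$ has no eigenvalue in $(-\infty,0]$ exactly when $\det(M+x^2I)$ has no real root. By Hermite's theorem [17], the number of distinct real roots of this polynomial is the signature of the Hankel matrix of its Newton sums. That matrix has size $2n+2$, and its entries are polynomials in those of $M$. By Descartes' rule, its signature is determined by the signs of the $2n+2$ nonleading coefficients of its characteristic polynomial.

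Test these signs. Each outcome that occurs for an input in $S_n$ defines a set $Z$ as in Lemma 4. It remains to give a rational formula on each such set.

Take the identity (10). Choose real symmetric matrices $J_1,\dots,J_L$ of a common size $d$ with $J_l^2=I$ and $J_lJ_m=-J_mJ_l$ for $l\ne m$. Such Clifford matrices exist with $d=2^L$. For each choice of $y_l=\pm\sqrt{\varphi_l}$, the array
$$R(y)=\sum_ly_l\,J_l\otimes A_l$$
satisfies the hypothesis of Lemma 3, because the $A_l$ commute. So every $\Psi_d(a,R(y))$ is a common numerator, and so is their sum over all $2^L$ choices.

Write this sum over the product of its $2^L$ nonzero denominators. The resulting numerator and denominator are even in every $y_l$, so they depend on $y$ only through $y_l^2=\varphi_l$. The sum can thus be computed by arithmetic alone. ∎

**Remark 1.** Theorem 1(ii) also limits designs based on factorization. Suppose a rule uses only arithmetic and one further operation. Let that operation be the principal square root of an $m\times m$ matrix, or the monic Hurwitz spectral factor of an even polynomial of order $2m$. The counting in the proof of Theorem 2(i) bounds the degree of the rule by $2^m$. For $n\ge3$ it follows that
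$$m\ge k\log_2(3/2)>0.29(n-2).$$
Theorem 2(i) uses one matrix square root with $m=n+1$.

**Remark 2.** The lower bounds depend on the stability of the filter, which entered in Step 2 of Lemma 2. If only the frequency inequalities are required, one rational formula works outside a proper algebraic subset. To see this, put
$$g=(1-s^2)^n(a+b)+KW(b-a),\qquad W=ab^*-a^*b.$$
For $x=a$ or $x=b$, on the imaginary axis,
$$\operatorname{Re}(g\bar x)=(1+\omega^2)^n\operatorname{Re}\big((a+b)\bar x\big)+\tfrac12K|W|^2.$$
After division by $(1+\omega^2)^{2n}$, the first term is positive at infinity. It is also positive at the zeros of $W(i\omega)$, where $b/a>0$. By compactness, both inequalities are strict once $K$ exceeds a locally bounded semialgebraic function of $z=(a,b)\in S_n$.

Let $\Lambda$ be a nonzero polynomial vanishing on the boundary of $S_n$. The points $(z,1/\Lambda(z))$ with $z\in S_n$ and $\Lambda(z)\ne0$ form a closed semialgebraic set, on which such a function grows at most polynomially. Hence $K=C(1+|z|^2+\Lambda(z)^{-2})^m$ works for suitable constants $C$ and $m$.

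**Remark 3.** Theorem 2(ii) bounds only the number of comparisons. Its proof uses the Positivstellensatz and gives no useful bound on the arithmetic. Theorem 2(i) is the construction suited to computation, since it needs only one matrix square root and linear algebra.

## 3 Conclusions

The segment theorem cannot be improved to a rational design formula in any order $n\ge3$, even with a filter of arbitrarily large bounded order. The least worst-case number of real radicals and comparisons in a finite synthesis algorithm lies between $\lfloor (n-1)/2\rfloor$ and $2n+3$. The least algebraic degree of a synthesis rule lies between $(3/2)^{\lfloor (n-1)/2\rfloor}$ and $2^n$. The exact constants remain open, as does the existence of a rational algorithm with polynomially many arithmetic operations.

## References

[1] S. Dasgupta and A. S. Bhagwat, Conditions for designing strictly positive real transfer functions for adaptive output error identification, *IEEE Trans. Circuits Syst.* 34 (1987), 731–736.

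[2] B. D. O. Anderson, S. Dasgupta, P. Khargonekar, F. J. Kraus and M. Mansour, Robust strict positive realness: characterization and construction, *IEEE Trans. Circuits Syst.* 37 (1990), 869–876.

[3] W. Yu and L. Wang, General solution to the robust strictly positive real synthesis problem for polynomial segments, arXiv preprint, October 2002.

[4] W. Yu, L. Wang and J. Ackermann, Robust strictly positive real synthesis for polynomial families of arbitrary order, *Sci. China Ser. F* 47 (2004), 475–489.

[5] Z. Xiong, T. Xu, X. Ji, G. Dou, L. Wang and W. Yu, An alternative proof of the SPR synthesis theorem for polynomial segments of arbitrary order, arXiv:2611.09940.

[6] T. Xu, G. Dou, X. Ji, Z. Xiong, L. Wang and W. Yu, On robust strictly positive real synthesis for high-order interval polynomials, arXiv:2611.27665.

[7] D. Henrion, Linear matrix inequalities for robust strictly positive real design, *IEEE Trans. Circuits Syst. I* 49 (2002).

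[8] C. Mosquera and F. Pérez, Algebraic solution to the robust SPR problem for two polynomials, *Automatica* 37 (2001).

[9] G. Bianchini, A. Tesi and A. Vicino, Synthesis of robust strictly positive real systems with $l_2$ parametric uncertainty, *IEEE Trans. Circuits Syst. I* 48 (2001).

[10] C. Andradas, L. Bröcker and J. M. Ruiz, *Constructible Sets in Real Geometry*, Springer, 1996.

[11] C. N. Delzell, Case distinctions are necessary for representing polynomials as sums of squares, in *Proceedings of the Herbrand Symposium*, North-Holland, 1982.

[12] S. Smale, On the topology of algorithms I, *J. Complexity* 3 (1987), 81–89.

[13] S. Białas, A necessary and sufficient condition for the stability of convex combinations of stable polynomials or matrices, *Bull. Polish Acad. Sci. Tech. Sci.* 33 (1985), 473–480.

[14] N. J. Higham, *Functions of Matrices*, SIAM, 2008.

[15] N. L. Alling, *Foundations of Analysis over Surreal Number Fields*, North-Holland, 1987.

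[16] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[17] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.
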